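# Stateless Clients Can Match SAGA: Non-Convex Federated Optimization with Client-Side Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cost-aware model of Jiang, Rodomanov and Stich, the best known non-convex method stores one gradient per client. Its stateless counterpart must repeatedly address all clients by name, and it slows down as doing so becomes expensive. We show that neither state nor names are needed at high accuracy. Suppose one of $n$ anonymous, memoryless clients is sampled per round. Our method finds an $\varepsilon$-stationary point with $\tilde O(\sqrt n\,\delta F/\varepsilon^2)$ rounds and the same order of gradient evaluations on sampled clients, up to additive polynomials in $n$. Here $\delta$ is the second-order dissimilarity and $F$ is the initial gap. The method uses a new estimator in which each client decides from its own gradients how long to keep computing. This freedom is necessary: if all sampled clients take the same number of local steps, then $\tilde\Omega(n\delta F/\varepsilon^2)$ evaluations are required. We also prove a nearly matching communication lower bound for randomized stateless algorithms, for all prices of client selection.

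## 1 Introduction

**Motivation.** Jiang, Rodomanov and Stich [1] compare federated methods by charging $C_A$ for a round with chosen clients and $C_R\le C_A$ for a round with random clients. They propose two methods. I-CGM-RG-SAGA pays $C_A$ only at initialization, but each client has to remember a gradient. I-CGM-RG-SVRG needs no client memory, but its leading cost can be $\sqrt{C_A/C_R}$ times larger.

The distinction matters because cross-device clients are usually assumed to be both stateless and not addressable [2]. The SAGA table can then be kept neither on the devices nor on the server. Thus the better method is unavailable in the setting where choosing clients is most expensive.

An exact gradient can be recovered from $\tilde O(n^2)$ anonymous samples [4], and [1, Appendix A] raises the use of this fact as a direction for future work. Applied at every synchronization, it gives a rate proportional to $n$ instead of $\sqrt n$. We ask whether stateless clients can attain the SAGA rate in communication and local computation simultaneously.

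**Contributions.**

- We construct a hierarchy of past oracle queries in which locating a client is expensive only where almost all clients agree. It needs at most $n^{1+o(1)}$ updates, however long the optimization runs. (Section 3)
- We design a mean estimator whose error decreases like the inverse of its budget, rather than the inverse square root, once the budget exceeds $n$. Every oracle query is counted. (Section 4)
- We obtain a stateless method, Toll-CGM, that never uses arbitrary selection. Up to logarithms, its leading terms equal those of I-CGM-RG-SAGA in both communication and total oracle work. This is the main result. (Section 5)
- We show that the better of I-CGM-RG-SVRG and Toll-CGM is nearly communication-optimal among stateless methods. We also show that a fixed number of local steps cannot give the guarantee of Toll-CGM. (Section 6)

Table 1 summarizes the bounds. Appendix A discusses earlier work and the ideas borrowed from it.

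**Table 1.** One client per round, with $\mathcal E=F/\varepsilon^2$. Logarithms and the delegate's $L_1\mathcal E$ queries are omitted.

| Method | Stateless | Communication | Local complexity |
|---|---|---|---|
| I-CGM-RG-SAGA [1] | no | $C_An+C_R\sqrt n\,\delta\mathcal E$ | $n+\sqrt n\,\delta\mathcal E$ |
| I-CGM-RG-SVRG [1] | yes | $C_An+\sqrt{C_AC_Rn}\,\delta\mathcal E$ | $n+\sqrt{nC_A/C_R}\,\delta\mathcal E$ |
| SARAH [5] combined with [4] | yes | $C_R(n^2+n\delta\mathcal E)$ | $n^2+n\delta\mathcal E$ |
| **Toll-CGM** | yes | $C_R(n^{2+o(1)}+\sqrt n\,\delta\mathcal E)$ | $n^{3+o(1)}+\sqrt n\,\delta\mathcal E$ |
| **Lower bound** | yes | minimum of row 2 and $C_R(n^2+\sqrt n\,\delta\mathcal E)$ | $\sqrt n\,\delta\mathcal E$ |

## 2 Problem Formulation

The task is to find an approximate stationary point of $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, where $n\ge2$. Client $i$ has the deterministic oracle $x\mapsto(f_i(x),\nabla f_i(x))$.

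**Notation.** We write $h_i=f-f_i$, $n_m=n/m$ and $\mathcal E=F/\varepsilon^2$. The letters $c,C$ denote positive absolute constants. With the parameters of Section 2.2, let
$$\ell=\lceil C\log(n+(L_1+\Delta_1+\delta)\mathcal E)\rceil$$
for a sufficiently large $C$. The symbol $\tilde O$ hides powers of $\ell$. "With high probability" means with failure probability at most $n^{O(1)}e^{-\ell/8}$, conditionally on the past.

### 2.1 Stateless Algorithms and their Complexity

We use the three kinds of rounds of [1].

- **A-CSS**, at cost $C_A$: the server contacts up to $m$ clients of its choice.
- **R-CSS**, at cost $C_R$: it contacts a uniformly random tuple of $m$ distinct clients, called the cohort.
- **D-CSS**, at cost $1$: it contacts the delegate, client 1.

The prices satisfy $1\le C_R\le C_A$. Each contacted client runs a local method supplied by the server, with adaptive queries and its own termination test. As in [1], message sizes and arithmetic are unrestricted.

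An algorithm is **stateless** if clients retain nothing between rounds and, in an R-CSS round, neither the server nor a sampled client knows that client's index. The server may send different messages to different positions of the cohort. All rules may be randomized.

An algorithm has accuracy $\varepsilon$ if its output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on every instance, in every dimension. Its **communication complexity** $N$ is the worst-case expected cost of its rounds. Its **work** $W$ is the worst-case expected total number of oracle queries. Work equals the local complexity of [1] when $m=1$, and bounds it from above in general.

### 2.2 Problem Class

We keep the class of [1]. The initial point is $x^0=0$, and $f(x^0)-\inf f\le F$. The server knows $n$ and all parameters.

**Assumption 2.1.** The map $\nabla h_1$ is $\Delta_1$-Lipschitz.

**Assumption 2.2.** For all $x,y$, we have $\frac1n\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2$.

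**Assumption 2.3.** The map $\nabla f_1$ is $L_1$-Lipschitz.

By Assumption 2.2 we may take $\Delta_1\le\sqrt n\,\delta$. Different clients may give identical answers to any number of queries, so no fixed query serves as an identifier.

## 3 Locating Anonymous Clients

A **test** is a map on $[n]$ of the form $\phi(i)=(f_i(x),\nabla f_i(x))$ or $\phi(i)=\nabla f_i(x)-\nabla f_i(y)$. A client evaluates a test with at most two queries. We denote its mean by $\bar\phi$ and put $\sigma_\phi^2=\frac1n\sum_i\|\phi(i)-\bar\phi\|^2$.

A **decision tree** has tests at its internal nodes and test values on its edges. A stateless client can follow such a tree.

### 3.1 Exact Census

The server maintains one decision tree whose leaves partition the clients into **types** of known sizes. Initially there is a single type. A **census** of $\phi$ finds how many clients of each type have each value of $\phi$. It then splits the types on which $\phi$ is not constant. In particular, it gives $\bar\phi$ exactly.

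**Lemma 3.1.** Any $J$ adaptively chosen censuses can be performed, each correctly with high probability, in a total of $\tilde O(n_m(J+n))$ R-CSS rounds and $\tilde O(n^2(J+n))$ queries.

The proof is in Appendix C.1. A census is cheap in communication, but one contact may require order $n$ queries. Using it for every synchronization at the SAGA rate would give work of order $n^{3/2}\delta\mathcal E$. We will use it rarely.

### 3.2 A Hierarchy with Tolls

Set
$$b=1+\lceil\log_2n\rceil,\qquad H=\lceil\log_bn\rceil,\qquad \tau_j=b^{H-j},\qquad \nu=\binom{H+\lceil\log_2n\rceil}{H}.$$
Since $H=o(\log n)$, we have $\nu=n^{o(1)}$.

The server also maintains nested partitions of the clients into **cells**, on levels $0,\dots,H$. Level 0 consists of the single cell $[n]$. Cells on different levels are regarded as distinct objects.

Each cell $U$ on a level $j<H$ has a decision tree, built from censused tests, whose leaves are its children. The depth $w_U$ of this tree is the **toll** of $U$. On level $H$ we set $w_U=\infty$. Cells are unions of types, so the server knows their sizes.

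To **reset** a cell means to give it one descendant on each later level, equal to itself, using trees of depth zero. Initially the root is reset.

Define the size of the minority of $\phi$ in $U$ by
$$\mu_\phi(U)=|U|-\max_a|\{i\in U:\phi(i)=a\}|.$$
A test is **regular** if $\mu_\phi(U)<\tau_j$ for every level $j$ and every cell $U$ on that level. After a census of $\phi$, the server can check whether it is regular.

**Update.** Given a censused irregular test, choose a violating cell $U$. It is not the root, since $\tau_0\ge n$.

1. In the tree of its parent, replace the leaf $U$ by a node that branches on $\phi$.
2. Let each resulting cell inherit everything below $U$, restricted to its own members. Delete empty branches.
3. Call $\lceil\log_2|V|\rceil$ the *rank* of a cell $V$. From the top down, reset each cell whose rank is smaller than that of the old cell containing it on the same level.

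**Lemma 3.2.** At most $n\nu$ updates ever occur. At all times, a regular test is constant on each cell of level $H$, and on every other cell it satisfies
$$\mu_\phi(U)\,w_U\le2b|U|.\tag{1}$$

The proof is in Appendix C.2. Inequality (1) says that the whole minority of a cell can pay its toll, at an average cost of $2b$ tests per member of the cell.

## 4 The Toll Estimator

The estimator $\mathrm{Est}(\phi,t)$ takes a test and an integer budget $t\ge1$. If $t<n_m$, a basic estimate is the sample mean over $t$ rounds. Otherwise put $B=t/n_m\ge1$ and proceed as follows.

**Survey.** The server will **mark** some cells $U$ with a value $a_U$. A client **dissents** at $U$ if $U$ is unmarked or $\phi(i)\ne a_U$. The client starts at the root with $\kappa=1$ and applies this rule at each cell:

> If you dissent, descend and set $\kappa\leftarrow\max\{\kappa,w_U\}$. Otherwise, descend if $w_U\le B\kappa$, and stop if $w_U>B\kappa$.

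The marks are found one level at a time. For $j=0,\dots,H$, the server runs $\lceil200\ell n_m\rceil$ rounds in which clients that reach level $j$ report their cell and value. It marks $U$ with $a$ if $n$ times the empirical frequency of the report $(U,a)$ is at least $\frac23|U|$.

A cell where clients stop is **terminal**. The clients stopping at $U$ are exactly its members with value $a_U$, and they share a value $\kappa_U$ of $\kappa$. The other members of $U$ are its **holes**. To compute $\bar\phi$, it remains to count the holes. The difficulty is that a hole may have stopped much earlier in the survey.

**Probes.** For each power of two $k\le4n$, the server samples $N_k=\lceil Bn/k\rceil$ clients in fresh rounds, leaving surplus cohort positions idle. They use a second rule:

> Descend from $U$ if $w_U\le k$, or if $U$ is marked with a value different from yours. Otherwise stop. Always stop on level $H$.

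Each reports its value and its path.

Let $k_U$ be the least power of two that is at least $\kappa_U$. Let $\hat d_U$ be $n/N_{k_U}$ times the number of reports from holes of $U$ in probe $k_U$. With sums over terminal cells, the basic estimate is
$$\hat\phi=v+\frac1n\sum_U(|U|-\hat d_U)(a_U-v),\qquad v=\frac{\sum_U|U|a_U}{\sum_U|U|}.\tag{2}$$

In both cases the server forms $\ell$ independent basic estimates, using the same survey, and returns their median in the sense of Appendix B. It **aborts** if the survey finds a dissenter on level $H$. It also aborts if the number of queries exceeds the $\tilde O(mt)$ bound proved for regular tests in Appendix C.3.

**Lemma 4.1.** For every test, $\mathrm{Est}(\phi,t)$ uses $\tilde O(t)$ R-CSS rounds. It either returns after $\tilde O(mt)$ queries or aborts after $\tilde O(mt+n^2)$ queries. If $\phi$ is regular, then with high probability it returns a vector satisfying
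$$\|\mathrm{Est}(\phi,t)-\bar\phi\|\le A\,\frac{\sqrt n\,\sigma_\phi}{mt},\qquad A=17\sqrt{bH}.$$

The proof is in Appendix C.3. It rests on a cancellation. A terminal cell has $\tilde O(|U|/(B\kappa_U))$ holes, and each is observed about $B/\kappa_U$ times in expectation. The variance of their count is therefore $\tilde O(|U|/B^2)$, whatever the value of $\kappa_U$.

## 5 Communication and Local Complexity of Toll-CGM

Lemma 4.1 gives no accuracy guarantee for irregular tests, and checking every test by a census is too expensive. We instead check the progress of the optimization, and trace any failure back to an irregular test.

Let $\bar q$ be the least power of two that is at least $n^2$, and put
$$\lambda=\Delta_1+A\log_2\bar q\cdot\frac{\sqrt n\,\delta}{m}+\frac{n\nu}{\mathcal E},\qquad r=\frac{\varepsilon}{16\lambda},\qquad\eta=\frac{r\varepsilon}{16}.$$

**Delegate step.** Given $x$ and $g\approx\nabla f(x)$, the delegate forms the corrected model used in [1],
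$$\psi(y)=f_1(y)+\langle g-\nabla f_1(x),y\rangle.$$
Starting at $x$, it takes $I=\lceil L_1/\lambda\rceil$ normalized gradient steps on $\psi$, each of length $r/I$. If it meets a point with $\|\nabla\psi\|\le\varepsilon/4$, it returns that point as a **candidate**. Otherwise it returns the last point $x^+$.

**Lemma 5.1.** Suppose $\|g-\nabla f(x)\|\le\varepsilon/16$. Then any candidate $y$ satisfies $\|\nabla f(y)\|\le\varepsilon/2$. If there is no candidate, then $f(x^+)\le f(x)-\eta$.

**Epochs.** An epoch of length $q$ starts at the last accepted point $y^0$, initially $x^0$. Write $e(t)$ for the largest power of two dividing $t$.

1. Obtain $f(y^0)$ and $g^0=\nabla f(y^0)$ by a census.
2. For $t=0,\dots,q-1$, apply the delegate step to $(y^t,g^t)$ to obtain $y^{t+1}$. For $t\ge1$, use
$$g^t=g^{t-e(t)}+\mathrm{Est}(\phi_t,e(t)),\qquad\phi_t(i)=\nabla f_i(y^t)-\nabla f_i(y^{t-e(t)}).$$
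3. If step $t$ returns a candidate, compute its gradient by a census. Output it if the norm is at most $\varepsilon/2$. Otherwise declare $t$ **faulty** and go to step 5.
4. If all $q$ steps finish, compute $f(y^q)$ by a census. **Accept** $y^q$ if $f(y^q)\le f(y^0)-q\eta$. Otherwise bisect, using censuses, to find $t$ with $f(y^{t+1})>f(y^t)-\eta$, and declare it faulty.
5. If $t$ is faulty, census the at most $\log_2\bar q$ tests whose estimates sum to $g^t-g^0$. Update the hierarchy with an irregular one and **reject** the epoch.

If an estimator aborts, the server immediately censuses its test, updates the hierarchy and rejects the epoch. The length $q$ is 1 initially and after each rejection. After an acceptance it becomes $\min\{2q,\bar q\}$.

**Theorem 5.2 (Toll-CGM).** Under Assumptions 2.1–2.3, for every $1\le m\le n$, Toll-CGM with the safeguard of Appendix C.5 is a stateless algorithm of accuracy $\varepsilon$. It uses no A-CSS rounds, and
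$$N=\tilde O\left(C_R\left[\nu\,n\,n_m+\Big(\Delta_1+\frac{\sqrt n\,\delta}{m}\Big)\frac F{\varepsilon^2}\right]\right),$$
$$W=\tilde O\left(\nu n^3+\big(L_1+m\Delta_1+\sqrt n\,\delta\big)\frac F{\varepsilon^2}\right).$$

The proofs are in Appendices C.4 and C.5. For $m\le n/2$, the terms containing $F/\varepsilon^2$ are those of I-CGM-RG-SAGA, up to logarithms.

**Remark 5.3.** Consider an ordinary finite sum with $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\bar L^2\|x-y\|^2$ and no delegate. The server can perform the delegate step itself, with $f_1$ replaced by zero and $I=1$. The same proof, with $m=1$ and $\Delta_1=\delta=\bar L$, gives $\tilde O(n^{3+o(1)}+\sqrt n\,\bar LF/\varepsilon^2)$ gradient evaluations without indices. Up to logarithms, the second term is optimal even when indices are available [6, 7].

## 6 Lower Bounds

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. Let $m\le cn$, $\Delta_1\ge\delta/\sqrt n$ and $L_1\mathcal E\ge2$. Consider a stateless algorithm of accuracy $\varepsilon$ and work $W$, and suppose $\bar\ell:=\log(n+W+\delta\mathcal E)\le cn$. The following hold even if D-CSS rounds are free.

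(a) For all prices,
$$N\ge c\min\left\{C_An_m+\frac{\sqrt{C_AC_Rn}\,\delta\mathcal E}{m},\ \ C_R\Big(\frac{n\,n_m}{\bar\ell}+\frac{\sqrt n\,\delta\mathcal E}{m}\Big)\right\}.$$

(b) Let $m=1$. If every R-CSS round uses at most $K\le c\sqrt n/\bar\ell$ queries and $C_A\ge C_Rn/K$, then
$$N\ge c\,C_R\,\frac{n\,\delta\mathcal E}{\sqrt{K\bar\ell}}.$$

The proof is in Appendix D. The theorem has three consequences for algorithms with polynomial work.

First, suppose $\Delta_1\le\sqrt n\,\delta/m$, which is automatic for $m=1$. The first entry in (a) is attained by I-CGM-RG-SVRG [1, Section 6], and the second by Toll-CGM. This determines the stateless communication complexity up to logarithms and a factor $n^{o(1)}$ in the additive term.

Second, rounds without queries can be skipped. So (a) with $m=C_A=C_R=1$ gives $W\ge c\sqrt n\,\delta\mathcal E$.

Third, let $m=1$, exclude A-CSS, and suppose every sampled client makes exactly $K$ queries. Use (b) if $K\le c\sqrt n/\bar\ell$, and (a) otherwise. In both cases $W\ge cn\delta\mathcal E/\bar\ell$. Allowing the number of local steps to vary therefore saves a factor of nearly $\sqrt n$ over every fixed choice.

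## 7 Conclusion

At high accuracy, anonymous clients without memory attain the SAGA rate in both communication and oracle work. Up to logarithms, statelessness costs only an additive term. The variable local termination rule in the model of [1] is essential for this conclusion.

**Limitations and future extensions.** The method compares oracle answers for equality, so it needs a reproducible deterministic oracle. Its additive terms and its messages are large, and we make no claim of practical efficiency. Since it learns to distinguish clients by their answers, it offers no privacy guarantee. Two questions remain open: the optimal additive term in the work, and the optimal local complexity for $m>1$ when a round is charged only for its slowest client.

# Appendix

## A Related Work

**Optimization without indices.** Arjevani [3] proved an $\Omega(n^2)$ lower bound for finite sums with hidden indices. Our additive lower bound adapts this obstruction to prices and cohorts. Arjevani, Daniely, Jegelka and Lin [4] recover exact gradients by rounding empirical frequencies. They study convex problems with a fixed batch of queries per sample. Our census combines their rounding with the smaller-half accounting of [17].

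**Stateless federated methods.** MimeMVR [8] and CE-LGD [9] avoid a gradient table. They assume bounded gradient dissimilarity, and their rates contain an $\varepsilon^{-3}$ term.

**Other ingredients.** Formula (2) is a form of stratified sampling. Normalized steps with gradient differences come from [6], and nested or dyadic differences appear in [10, 11]. Dorn [12] charges failed exact checks to newly discovered components, in a model where indices are available. We are not aware of earlier versions of the toll hierarchy or the two stopping rules.

**Lower bounds.** Our hard function builds on the chain of [14] and the smooth noise gates of [15]. Chains of hidden blocks with truncated interactions also appear in [16]. Wang [13] assigns chain links to hidden clients to bound zero-respecting methods on quadratics. We additionally conceal each informative client among others that give the same answer.

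## B Technical Preliminaries

**Sampling.** For sums over independent, uniformly random subsets, the variance bound and the Bernstein and Chernoff bounds for independent draws remain valid [18, Theorem 4].

**Median [19].** Given $\ell$ independent estimates with mean squared error at most $u^2$, select the one that centers the smallest ball containing more than half of them. With probability at least $1-e^{-\ell/8}$, more than half lie within $2u$ of the target. The selected ball then has radius at most $4u$ and contains one of those. Hence the selected estimate has error at most $6u$.

**Information.** If $\theta$ is a uniform sign, then $I(\theta;Y)$ is at most the total variation distance between the two conditional laws of $Y$. We also use Fano's inequality in the following form. Suppose an event has probability $p$ under the joint law of $(X,Y)$, and at most $e^{-a}$ under the product of the marginals. Then $pa\le I(X;Y)+\log2$.

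## C Proofs for Toll-CGM

### C.1 Proof of Lemma 3.1

Call the set of clients with a given type and value a *class*. For $a=1,2,4,\dots$, run $\lceil18a\ell n_m\rceil$ fresh rounds in which clients report their class. Estimate the size of a set by $n$ times its empirical frequency.

Consider a set of size at most $a+1$, and let $S\ge18a\ell n$ be the number of samples. By Bernstein's inequality, an error of at least $1/2$ has probability at most
$$2\exp\left(-\frac{S}{8n(a+7/6)}\right)\le2e^{-\ell}.$$
Apply this to every class of size at most $a+1$, and to one fixed subset of size $a+1$ in each larger class. With high probability, rounding reveals $\min\{\text{size},a+1\}$ for every class.

Stop when each type has at most one class larger than $a$. The size of that class follows by subtraction. If $\beta$ is the largest size of a second-largest class within a type, this takes $O(\ell n_m(1+\beta))$ rounds.

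When the types are split, each member of a second-largest class sees its type shrink by at least half. This happens at most $\log_2n$ times per client. Hence the values of $\beta$ over all censuses sum to at most $n\log_2n$. Only proper splits are recorded, so the tree has depth at most $n-1$, and a contact uses at most $2n$ queries. ∎

### C.2 Proof of Lemma 3.2

**Tolls.** We maintain the following invariant. In the tree of a level-$j$ cell of rank $\varrho$, a node at depth $k$ is reached by at most $2^\varrho-k\tau_{j+1}$ members.

The invariant holds after a reset, and it survives restriction to a subset of the same rank. When a leaf is split, its minority is at least $\tau_{j+1}$. Every new leaf is then smaller by at least $\tau_{j+1}$, so the invariant is again preserved.

It follows that
$$w_U\le2^\varrho/\tau_{j+1}\le2|U|/\tau_{j+1}.\tag{3}$$
A regular test has $\mu_\phi(U)<\tau_j=b\tau_{j+1}$, which gives (1). On level $H$ it has $\mu_\phi(U)<1$.

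**Number of updates.** For each client, list the ranks of its cells on levels $1,\dots,H$. This is a non-increasing sequence in $\{0,\dots,\lceil\log_2n\rceil\}$, and there are $\nu$ such sequences.

If an update resets none of the client's cells, its sequence is unchanged. Otherwise, the entry at the first reset level decreases and the earlier entries are unchanged. Thus no sequence increases in lexicographic order.

In every update, some client belongs to a piece of size at most $|U|/2$. Its rank drops, so its sequence strictly decreases. There are therefore at most $n\nu$ updates. ∎

### C.3 Proof of Lemma 4.1

If $t<n_m$, the sample mean has root mean squared error at most $\sigma_\phi/\sqrt{mt}\le\sqrt n\,\sigma_\phi/(mt)$. The median bound gives the claim.

Now let $t\ge n_m$. The schedule has $\tilde O(Bn_m)=\tilde O(t)$ rounds for every test. By (3), the finite tolls on a path sum to at most $4n$. One round therefore overshoots the query limit by at most $O(n^2)$. It remains to treat a regular test $\phi$.

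**The marks.** With high probability, on each survey level every client is sampled between $7/8$ and $9/8$ times its expected number of times. Condition on such a survey.

Clients with the same value in a cell have the same survey path up to that cell. So either all of them arrive or none does. A marked value is held by at least $\frac{16}{27}|U|>\frac12|U|$ members. An arriving value that is not marked is held by fewer than $\frac{16}{21}|U|$ members.

At most $5\mu_\phi(U)$ arriving clients dissent at $U$. Indeed, if a largest class is not among them, there are at most $\mu_\phi(U)$. Otherwise $\mu_\phi(U)>\frac5{21}|U|$. In particular, nobody dissents on level $H$, and every client stops in exactly one terminal cell.

**Work.** Let $\kappa(i)$ be the final value of $\kappa$ for client $i$. It is at most 1 plus the sum of the tolls at which $i$ dissents. By (1),
$$\sum_i\kappa(i)\le n+5\sum_{U\text{ on levels }<H}\mu_\phi(U)w_U\le(1+10bH)n.$$
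Client $i$ pays at most $H$ tolls, each at most $B\kappa(i)$. Hence the survey uses $\tilde O(Bn)$ queries.

In probe $k$, tolls exceeding $k$ are paid only by members of the minority. By (1), a random client evaluates at most $1+Hk+2bH$ tests in expectation. Since $kN_k\le5Bn$, all probes together use $\tilde O(Bn)$ queries in expectation. Each contact uses $O(n)$ queries, so the same order holds with high probability by Chernoff's bound. These bounds define the query limit, and $Bn=mt$.

**Bias.** Fix a terminal cell $U$ and a proper ancestor $V$. If $V$ is marked $a_U$, the holes of $U$ descend from $V$ in every probe. Otherwise, the clients stopping at $U$ dissented at $V$, so $w_V\le\kappa_U\le k_U$. Thus every sampled hole reaches $U$ in probe $k_U$.

Since $a_U$ is a strict majority value, $U$ has exactly $\mu_\phi(U)$ holes. Therefore $\mathbb E\hat d_U=\mu_\phi(U)$. The sets of stopping clients partition $[n]$, so (2) is unbiased.

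**Variance.** By (1) and the stopping condition $w_U>B\kappa_U$,
$$k_U\,\mu_\phi(U)\le2\kappa_U\cdot\frac{2b|U|}{B\kappa_U}=\frac{4b|U|}{B}.$$
This also holds on level $H$, where there are no holes.

Up to sign, the random contribution of probe $k$ to (2) is the sample mean of
$$i\longmapsto\sum_{U:\ k_U=k,\ i\text{ is a hole of }U}(a_U-v).$$
This sum has at most $H$ terms, and different probes are independent. By Cauchy–Schwarz,
$$\mathbb E\|\hat\phi-\bar\phi\|^2\le\sum_U\frac{k_U}{Bn}\cdot\frac Hn\,\mu_\phi(U)\|a_U-v\|^2\le\frac{4bH}{B^2n^2}\sum_U|U|\,\|a_U-v\|^2.$$
The weighted mean $v$ minimizes the last sum, and more than half of $U$ stops at $U$. Hence
$$\sum_U|U|\,\|a_U-v\|^2\le\sum_U|U|\,\|a_U-\bar\phi\|^2\le2n\sigma_\phi^2.$$
The mean squared error is thus at most $8bHn\sigma_\phi^2/(mt)^2$. The median bound and $6\sqrt8<17$ finish the proof. ∎

### C.4 Proof of Lemma 5.1

All local iterates lie in the ball of radius $r$ around $x$. On this ball,
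$$\|\nabla f(y)-\nabla\psi(y)\|\le\|\nabla h_1(y)-\nabla h_1(x)\|+\|\nabla f(x)-g\|\le\varepsilon/8.$$
This proves the claim about candidates.

Otherwise, since $L_1r/I\le\varepsilon/16$, each local step decreases $\psi$ by at least $\frac rI(\frac\varepsilon4-\frac\varepsilon{32})$. The function $f-\psi$ changes by at most $r\varepsilon/8$ in total. So $f$ decreases by at least $3r\varepsilon/32\ge\eta$. ∎

### C.5 Proof of Theorem 5.2

Assume first that all high-probability events above occur.

**Every rejection gives an update.** An aborted test is irregular by Lemma 4.1. If $t$ is faulty, Lemma 5.1 gives $\|g^t-\nabla f(y^t)\|>\varepsilon/16$.

Each step has length at most $r$, so Assumption 2.2 gives $\sigma_{\phi_u}\le\delta\,e(u)\,r$ for every $u$. If all tests contributing to $g^t$ were regular, Lemma 4.1 would give
$$\|g^t-\nabla f(y^t)\|\le\log_2\bar q\cdot A\frac{\sqrt n\,\delta r}{m}\le\frac{\varepsilon}{16}.$$
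Hence one of them is irregular. By Lemma 3.2 there are at most $n\nu$ rejections.

**Number of steps.** Accepted epochs have total length at most $T_0=F/\eta=256\lambda\mathcal E$. Every other epoch has length 1, or at most twice the length of the accepted epoch just before it. The total length is therefore at most $3T_0+n\nu+1=O(T_0)$. In particular, the method terminates, and its output has gradient norm at most $\varepsilon/2$.

**Costs.** Since $\sum_{1\le t<q}e(t)\le q\log_2q$, the estimators use $\tilde O(T_0)$ rounds. They use $\tilde O(mT_0+\nu n^3)$ queries, including aborts. The delegate steps use $O(T_0)$ rounds and $O(T_0+L_1\mathcal E)$ queries.

There are at most $(n\nu+1)(1+\log_2\bar q)+T_0/\bar q$ epochs, each with $O(\log n)$ censuses. By Lemma 3.1, these use $\tilde O(\nu n\,n_m+T_0)$ rounds and $\tilde O(\nu n^3+T_0)$ queries. Substituting $\lambda$ gives both stated bounds.

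**Safeguard.** The server halts and outputs $x^0$ if a prescribed operation is undefined. It does the same if one of the above bounds on tree depths, steps, rounds or queries is exceeded. The cost bounds then hold on every run.

The function $f$ is $L$-smooth with $L=L_1+\Delta_1$, so $\|\nabla f(x^0)\|^2\le2LF$. Every possible output is within $O(T_0r)=O(\varepsilon\mathcal E)$ of $x^0$. Its gradient norm is therefore $O((1+L\mathcal E)\varepsilon)$.

There are $O(T_0\log n)$ calls to the estimator and the census. With a large enough constant in $\ell$, a union bound makes the total failure probability at most $c(1+L\mathcal E)^{-2}$, for any prescribed $c$. Thus $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. ∎

## D Proof of Theorem 6.1

### D.1 A Counting Game

Let $V^+,V^-,P,Z$ be known disjoint sets of clients, with $|V^\pm|=s-1$ and $|P|,|Z|\ge n/4$. Members of the *masks* $V^\pm$ have labels $\pm1$. A uniformly random *signal client* $i^*\in P$ has label $\theta\in\{\pm1\}$. All other labels are zero.

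A player may look up at most $\gamma n$ labels by index, and may play at most $\gamma sn_m$ rounds. In each round it chooses a set $R\subseteq[n]\setminus Z$ with
$$|R\cap P|\le n/s,\qquad|R\cap V^\pm|\le(s-1)/2.\tag{4}$$
It then sees the labels of a random cohort, and the indices of the members that lie in $R$.

**Lemma D.1.** If $m\le n/8$ and $\gamma\le1$, the transcripts for $\theta=1$ and $\theta=-1$ are within $C\sqrt\gamma$ in total variation.

*Proof.* Let $Q_0$ be the law of $i^*$ and the transcript when $i^*$ has label 0. Let $Q_+$ be the law when it shows $+1$ while anonymous, but 0 whenever its index is shown.

Condition on $i^*$, the past, and the identified members of the next cohort. The two laws for this round differ only if $i^*\notin R$. In that case, under $Q_+$ the population outside $R$ has $p\ge s/2$ positive labels and $z-1\ge n/4$ zeros. Under $Q_0$ it has $p-1$ and $z$.

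Let $X_+$ and $X_0$ count these labels among the anonymous cohort members. The likelihood ratio of $Q_0$ to $Q_+$ is
$$\frac{1-X_+/p}{1-X_0/z}.$$
Here $X_0\le z/2$, and the sampling fraction is some $\alpha\le4m/n$. The hypergeometric means and variances give
$$\chi^2\le4\,\mathbb E_+\Big(\frac{X_+}p-\frac{X_0}z\Big)^2\le12\Big(\frac\alpha p+\frac\alpha z+\frac{\alpha^2}{z^2}\Big)\le\frac{Cm}{ns}.$$
The chain rule for relative entropy and Pinsker's inequality give $\mathrm{TV}(Q_0,Q_+)\le C\sqrt\gamma$.

Under $Q_0$ the transcript is independent of $i^*$, and it shows at most $2\gamma n$ indices from $P$ in expectation. So it shows $i^*$ with probability at most $8\gamma$. The true game with $\theta=1$ agrees with $Q_+$ until $i^*$ is shown. It is therefore within $C\sqrt\gamma$ of $Q_0$. The case $\theta=-1$ is symmetric. ∎

Fix $\gamma$ so that this distance is at most $2^{-12}$, and assume $m\le\gamma n/2$. Put $\rho=C_A/C_R$. For an integer $1\le s\le\rho$, define
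$$\Gamma=\gamma C_Rsn_m/2.$$
A budget of $\Gamma$ buys at most $\gamma sn_m/2$ random rounds and at most $\gamma n/2$ named contacts.

**The additive bound.** Take $s=\lfloor\min\{\rho,n/8\}\rfloor$, and place the delegate outside the four sets. With labels $a_i$ as in the game, let
$$f_i(x)=\tfrac{L_1}{2}x^2-2\varepsilon na_ix.$$
This instance belongs to the class because $L_1\mathcal E\ge2$, and $f'(x)=L_1x-2\varepsilon\theta$.

If $N\le\Gamma/8$, the cost exceeds $\Gamma$ with probability at most $1/8$. For uniform $\theta$, Lemma D.1 then gives $\theta\hat x\le0$ with probability greater than $1/4$. On that event $|f'(\hat x)|\ge2\varepsilon$, which contradicts the accuracy. Hence
$$N\ge cC_Rn_m\min\{\rho,n\}.\tag{5}$$

### D.2 The Hard Functions

Let $M=\lceil C\bar\ell\rceil$ with $C$ large. Divide the non-delegate clients into a signal pool and a mask pool, each of size $\lfloor n/3\rfloor$, and a remainder $Z$.

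There are $T$ *links*, each with $M$ coordinates and independent uniform signs $\theta_{jk}$. Independently for each link, draw $M$ distinct signal clients uniformly from the signal pool, one per coordinate. Each coordinate also has two fixed masks of size $s-1$ in the mask pool. Masks within a link are disjoint.

Let $a_{ijk}$ be the label of client $i$ at coordinate $(j,k)$, as in the game. Then $\sum_ia_{ijk}=\theta_{jk}$. A client with a nonzero label is a *holder*.

Fix a smooth nondecreasing function $\Psi$, equal to 0 on $(-\infty,1/2]$ and to 1 on $[3/4,\infty)$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For $x\in\mathbb R^{T\times M}$, put $z_0=1$ and
$$z_j=\frac1M\sum_k\theta_{jk}\tanh(\sqrt Mx_{jk}),\qquad\xi_{ij}=\frac nM\sum_ka_{ijk}\tanh(\sqrt Mx_{jk}),$$
$$\Phi=\sum_{j=1}^T\Psi(z_{j-1})(1+z_j),\qquad G_j=\Psi(z_{j-1})\,\chi\Big(\sum_{l\ge j}(4z_l-1)_+^3\Big).$$
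Define $\bar f=\|x\|^2/16-\Phi$, $\bar f_1=0$, and
$$\bar f_i=\frac n{n-1}\Big(\bar f+\sum_jG_jz_j\Big)-\sum_jG_j\xi_{ij}\qquad(i\ge2).$$
Since $\frac1n\sum_i\xi_{ij}=z_j$, these functions average to $\bar f$. Let $\mathcal O^j$ be the oracle obtained by replacing $z_j,\dots,z_T$ by zero in the formulas.

**Lemma D.2.**

1. We have $\bar f(0)-\inf\bar f\le2T$ and $\|\nabla^2\bar f\|\le C$. For every vector $v$, $\frac1n\sum_i\|\nabla^2\bar f_i\,v\|^2\le Cns\|v\|^2$.
2. If $z_T(x)\le3/4$, then $\|\nabla\bar f(x)\|\ge1/64$.
3. If $z_l(x)\le1/4$ for all $l\ge j$, then $\mathcal O^j$ gives the true value and gradient at $x$.
4. An answer of $\mathcal O^j$ to a non-delegate client depends only on the point, the signs of links before $j$, and the client's labels in one link $l\le j$. The point and those signs determine $l$.

*Proof.* The function $G_j$ and its first two derivatives vanish unless $z_{j-1}>1/2$ and $z_l<1/2$ for all $l\ge j$. At most one index satisfies this at any point. This gives part 4.

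For part 1, we have $0\le\Phi\le2T$. The functions $z_j$ depend on disjoint blocks, and their gradients and Hessians have norm at most 1. As a function of $z$, $\Phi$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Thus $\|\nabla^2\bar f\|\le C$.

Where the argument of $\chi$ is at most 1, its gradient in $z$ has norm at most 12 and its Hessian has norm at most 96. So each $G_j$ has bounded value, gradient and Hessian.

Each coordinate has at most $2s$ holders, and a client holds at most one coordinate per link. Hence, for a unit vector $v$, the averages over $i$ of $\xi_{ij}^2$, $\|\nabla\xi_{ij}\|^2$ and $\|\nabla^2\xi_{ij}v\|^2$ are each at most $2ns$. The product rule, applied to the one active index $j$, proves part 1.

For part 2, take the first $j$ with $z_j\le3/4$. Then $\partial\Phi/\partial z_j\ge1$. Put $t_k=\theta_{jk}\sqrt Mx_{jk}$. At least $M/15$ coordinates have $\tanh t_k\le7/8$. For these coordinates,
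$$-\sqrt M\,\theta_{jk}\frac{\partial\bar f}{\partial x_{jk}}\ge\operatorname{sech}^2t_k-\frac{t_k}8\ge\frac1{16}.$$
Summing squares proves the claim.

For part 3, the functions $\Psi(z_l)$ and $(4z_l-1)_+^3$ with $l\ge j$ vanish to first order at $x$. The only remaining dependence on these $z_l$ is through $(G_j-\Psi(z_{j-1}))z_j$, which also vanishes to first order. ∎

Set $f_i(x)=\alpha\beta^2\bar f_i(x/\beta)$, with $\alpha=c\delta/\sqrt{ns}$ and $\alpha\beta=128\varepsilon$. Variance is at most the second moment, so integrating part 1 along segments gives Assumption 2.2. Assumptions 2.1 and 2.3 follow from $f_1=0$ and $\Delta_1\ge\delta/\sqrt n$. The initial gap is at most $F$ whenever
$$T\le T_s:=\lfloor c\,\delta\mathcal E/\sqrt{ns}\rfloor.$$
Reading $z_j$ in the rescaled variable, we have $\|\nabla f\|\ge2\varepsilon$ wherever $z_T\le3/4$.

We use three layouts of masks, always with $T\le T_s$.

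**(I)** Take $s=1$, so the masks are empty.

**(II)** Take $T\le n/(8Ms)$, and make the masks of different links disjoint.

**(III)** In the setting of part (b), take $s=\lfloor n/(400KM)\rfloor$. Choose $T$ words $\omega_j$ of length $s-1$ over an alphabet of size $48K$, any two agreeing in fewer than $(s-1)/(6K)$ positions.

Such words can be chosen greedily. With $a=\lceil(s-1)/(6K)\rceil$, a random word agrees with a given word in at least $a$ positions with probability at most $(e/8)^a\le e^{-a}$. The bound on $K$ gives $a\ge M\ge\log T$.

Identify part of the mask pool with $[M]\times\{\pm\}\times[s-1]\times[48K]$. Give coordinate $(j,k)$ the masks $\{(k,\pm,u,\omega_j(u)):u\in[s-1]\}$. The holders of any $3K$ other links then cover at most half of each mask.

### D.3 The Cost of Crossing the Chain

**Lemma D.3.** For each layout, if $T\ge2$ and $s\le\rho$, then $N>\Gamma T/32$.

*Proof.* Suppose otherwise. The server can simulate D-CSS rounds, so we omit them. Truncate the algorithm before its cost exceeds $\Gamma T/4$, and truncate each local method at $Q=\lceil8W\rceil+1$ queries. By Markov's inequality, this changes a run with probability at most $1/4$. The non-delegate queries and the output now number at most $Qn^2T$. Our choice of $M$ ensures $M\ge2^{12}$ and $Qn^2T^2\le e^{M/64}$.

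**A staged run.** Start in stage 1. In stage $j$, answer queries with $\mathcal O^j$. If a non-delegate query in a round has $z_j>1/4$, discard the round and replay it in stage $j+1$, with the same cohort and coins. Stop upon reaching stage $T$.

Charge each round to the stage in which it was first attempted. Call a stage *short* if it is completed with charge at most $\Gamma$. Everything before stage $j$ is independent of the signs and signal clients of link $j$.

**Short stages are unlikely.** Condition on the past at the start of stage $j$, on all earlier links, and on the algorithm's coins. Continue with $\mathcal O^j$, without discarding rounds, for a budget of $\Gamma$. Let $Y$ be the resulting transcript. The replayed round counts as at most $m$ additional named contacts.

Fix $k$, and condition also on all labels of the other coordinates of link $j$. We claim that $Y$ can be produced by a player of the counting game for coordinate $(j,k)$. Here $P$ is the signal pool without the other $M-1$ signal clients of link $j$.

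In layouts (I) and (II), let $R$ consist of the delegate and all holders of earlier links or of the other coordinates of link $j$. Condition (4) holds. The answers of a client outside $R$ are determined by its current label. Those of a client in $R$ are determined by its index and current label.

In layout (III), there is one local method per round. Simulate it on three fictitious clients, with current labels $+1$, $-1$ and $0$ and all other labels zero. By Lemma D.2, these runs read at most $3K$ earlier links. Define $R$ as before, but using only those earlier links. A client outside $R$ follows one of the three runs. Condition (4) holds by the choice of words and because $3KM\le n/s$.

This proves the claim. By Lemma D.1, the conditional information about each $\theta_{jk}$ is at most $2^{-12}$. Each sign is independent of the labels on which we conditioned. The chain rule therefore gives $I(\theta_j;Y)\le2^{-12}M$.

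For a point independent of $\theta_j$, Hoeffding's inequality gives
$$\mathbb P(z_j>1/4)\le e^{-M/32}.\tag{6}$$
Under the product of the marginals, some query in $Y$ thus has $z_j>1/4$ with probability at most $e^{-M/64}$. By Fano's inequality, the stage is short with probability at most $1/64+64/M\le1/32$.

**The output.** Reaching stage $T$ requires at least $T-1-T/4\ge T/4$ short stages. By Markov's inequality, this has probability at most $1/8$.

By (6) and a union bound, with probability at least $7/8$ no query or output made before a stage $l$ has $z_l>1/4$. If this event occurs and stage $T$ is not reached, Lemma D.2 shows that the staged run equals the truncated real run. Its output has $z_T\le1/4$.

Allowing for truncation, the real output has gradient norm at least $2\varepsilon$ with probability at least $1/2$. This contradicts the accuracy requirement. ∎

### D.4 Completing the Proof

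Apply Lemma D.3 with the largest $T$ allowed by each layout. If that $T$ is less than 2, the bound claimed below is $O(C_Rsn_m)$ and already follows from (5).

Layout (I) gives
$$N\ge cC_R\sqrt n\,\delta\mathcal E/m.\tag{7}$$
If $\rho>n$, then (5) and (7) give the second entry of the minimum in (a).

If $\rho\le n$, layout (II) with $s=\lfloor\rho\rfloor$ gives
$$N\ge cC_R\min\left\{\frac{\sqrt{\rho n}\,\delta\mathcal E}{m},\ \frac{n\,n_m}{\bar\ell}\right\}.$$
When the first term is smaller, combine it with (5). When the second is smaller, combine it with (7). This proves (a).

Finally, layout (III) has $s\le n/K\le\rho$ and gives
$$N\ge cC_R\sqrt{sn}\,\delta\mathcal E\ge cC_R\,\frac{n\delta\mathcal E}{\sqrt{K\bar\ell}},$$
which is (b). ∎
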